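\documentclass[letterpaper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\textstyle}

\title{Gossez's skew linear map: a short proof of nonconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}\noindent
Let $G$ be Gossez's skew linear map and $J$ the duality map of $\ell_1$. This note contains a short, self-contained proof of the known fact that the range of $G + \lambda J$ has nonconvex closure for every $\lambda > 0$. The only estimate needed comes from pairing a point of the range with a sequence whose terms add up to zero.
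\end{abstract}

{\small \noindent {\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05; Secondary 46B20, 46B45.}

\noindent {\bfseries Keywords:} Gossez operator, duality map, nonconvex range.

\section{Introduction}
In \cite[Theorem 3.5]{SIMONS}, Simons proves that $\overline{R(G + \lambda J)}$ fails to be convex for $0 < \lambda < 4$, where $G\colon \ell_1 \to \ell_\infty$ is the map defined in eqn.\ \eqref{GDEF}. \big(Here $R(\cdot)$ is the range, the bar is the norm closure, and $J$ is the {\em duality map}. See eqn.\ \eqref{JDEF}.\big) Gossez \cite{GOSSEZRANGE,GOSSEZCONV} had obtained this for certain arbitrarily small $\lambda$, and Bauschke, Moursi and Wang \cite[Theorem 4.1]{BMW} later obtained it for all $\lambda > 0$. In Theorem~\ref{MAINthm}, we shall reach the conclusion for all $\lambda > 0$ by a simpler route.

We keep Gossez's plan, as do \cite{SIMONS} and \cite{BMW}: if the closure were convex it would be all of $\ell_\infty$, and yet it misses a point. As in the last two papers, that point is a constant sequence. The argument of \cite{SIMONS} for excluding it uses the Hahn--Banach theorem and the adjoint of $G$ on $\ell_1^{**}$. The argument of \cite{BMW}, which is the closest to ours, supposes that $(G + \lambda J)x$ comes within $\eps$ of the point. It bounds $\|x\|$ from both sides, then bounds $\sum_n x_n$ from both sides, solves the resulting quadratic inequality in $\eps$, and finally removes a smallness assumption on $\eps$.

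In Section~\ref{GENsec}, these steps are replaced by a single pairing, with a vector chosen so that the point to be excluded drops out. What remains is a sum of two nonnegative terms, whatever the size of $\lambda$. See eqn.\ \eqref{A4}.

In Section~\ref{GOSSsec}, we apply this to $G$. For the other half of the plan, \cite{SIMONS} shows that a convex closure would be a subspace, while \cite{BMW} uses rugged Banach spaces and separation by an element of the bidual. In Lemma~\ref{FOURlem}, we just write each bounded sequence as the average of four points of the range. Section~\ref{MOREsec} contains some by-products and is not needed for Theorem~\ref{MAINthm}.

The scalars are real throughout. No result from the references is used in the proofs.

\section{An inequality for skew linear operators}\label{GENsec}
\begin{definition}
Let $E$ be a Banach space. A linear map $A\colon E \to E^*$ is {\em skew} if $\bra{x}{Ax} = 0$ for all $x \in E$. The {\em duality map} $J\colon E \rightrightarrows E^*$ is given by
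\begin{equation}\label{JDEF}
Jx := \big\{x^* \in E^*\colon\ \|x^*\| = \|x\|,\ \bra{x}{x^*} = \|x\|^2\big\}.
\end{equation}
\end{definition}

The proof below should be compared with that of \cite[Theorem 2.2]{SIMONS}, where the pairing is with $x$ plus a fixed element of $E^{**}$. Here a sequence $(e_m)$ in $E$ stands in for that element, and its coefficient is allowed to depend on $x$.

\begin{theorem}\label{Athm}
Let $A\colon E \to E^*$ be skew and linear. Suppose that $e^* \in E^*$ and $e_1,e_2,\ldots \in E$ satisfy $\|e^*\| = \|e_m\| = \bra{e_m}{e^*} = 1$ for all $m$, and that,
\begin{equation}\label{A1}
\ts\hbox{for all } x \in E,\quad \lim_{m \to \infty}\bra{e_m}{Ax} = -\bra{x}{e^*}.
\end{equation}
Let $\lambda > 0$, $x \in E$ and $y^* \in (A + \lambda J)x$. Then
\begin{equation}\label{A2}
\lambda\|x\| \le 2(1 + \lambda)\|y^* - e^*\|.
\end{equation}
\end{theorem}
\begin{proof}
Write $y^* = Ax + \lambda x^*$ with $x^* \in Jx$, and put $\sigma := \bra{x}{e^*}$, so that $|\sigma| \le \|x\|$. The vector $x - \sigma e_m$ is annihilated by $e^*$ and has norm at most $2\|x\|$. So, from skewness and \eqref{JDEF},
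\begin{equation}\label{A3}
\begin{aligned}
2\|x\|\|y^* - e^*\| &\ge \bra{x - \sigma e_m}{Ax + \lambda x^*}\\
&\ge -\sigma\bra{e_m}{Ax} + \lambda\|x\|\big(\|x\| - |\sigma|\big).
\end{aligned}
\end{equation}
Letting $m \to \infty$, and using \eqref{A1} and $\|x\| \ge \|x\| - |\sigma| \ge 0$,
\begin{equation}\label{A4}
2\|x\|\|y^* - e^*\| \ge \sigma^2 + \lambda\big(\|x\| - |\sigma|\big)^2 \ge \frac{\lambda}{1 + \lambda}\|x\|^2.
\end{equation}
The last step holds because $(1 + \lambda)(a^2 + \lambda b^2) = \lambda(a + b)^2 + (a - \lambda b)^2$. This gives \eqref{A2}, the case $x = 0$ being trivial.
\end{proof}

\section{The range of $G + \lambda J$}\label{GOSSsec}
\begin{definition}
Now let $E = \ell_1$ and $E^* = \ell_\infty$. We write $e_m$ and $e_m^*$ for the $m$th unit vectors of these two spaces, and $e^* := (1,1,\dots) \in \ell_\infty$. {\em Gossez's operator} $G\colon \ell_1 \to \ell_\infty$ is given by
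\begin{equation}\label{GDEF}
\ts(Gx)_m := \sum_{n > m}x_n - \sum_{n < m}x_n\qquad(x \in \ell_1,\ m \ge 1).
\end{equation}
\end{definition}

It is clear from \eqref{GDEF} that $\|Gx\| \le \|x\|$ and that $(Gx)_m \to -\sum_n x_n$, which is \eqref{A1}. Also $\bra{x}{Gx} = \sum_{m < n}x_mx_n - \sum_{n < m}x_mx_n = 0$, since the double series converge absolutely. Thus Theorem~\ref{Athm} applies to $G$.

\begin{lemma}\label{OUTlem}
Let $\lambda > 0$. Then $e^* \notin \overline{R(G + \lambda J)}$.
\end{lemma}
\begin{proof}
If $x \in \ell_1$ and $y^* \in (G + \lambda J)x$ then $\|y^*\| \le (1 + \lambda)\|x\|$. So, from \eqref{A2},
\begin{equation}\label{OUT1}
1 \le \|y^* - e^*\| + \|y^*\| \le \big(1 + 2(1 + \lambda)^2/\lambda\big)\|y^* - e^*\|.
\end{equation}
Hence $e^*$ is at a positive distance from $R(G + \lambda J)$.
\end{proof}

The next lemma exploits the freedom that an element of $Jx$ has off the support of $x$. That idea goes back to \cite[Proposition, p.\ 360]{GOSSEZCONV}, and it is used with $x = e_1$ and $x = e_2$ in \cite[Example 2.2]{BMW}.

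\begin{lemma}\label{FOURlem}
Let $\lambda > 0$. Then every $y^* \in \ell_\infty$ is the average of four points of $R(G + \lambda J)$.
\end{lemma}
\begin{proof}
Suppose first that $y_k^* = 0$ for some $k$, and let $a := \|y^*\|/\lambda$. From \eqref{JDEF}, $y^*/\lambda \pm ae_k^* \in J(\pm ae_k)$. So $y^*$ is the midpoint of the two points
\begin{equation}\label{FOUR1}
y^* \pm a(Ge_k + \lambda e_k^*) \in (G + \lambda J)(\pm ae_k).
\end{equation}
A general $y^*$ is the midpoint of $(2y_1^*,0,0,\dots)$ and $(0,2y_2^*,2y_3^*,\dots)$, each of which has a zero term.
\end{proof}

\begin{theorem}\label{MAINthm}
For every $\lambda > 0$, the set $\overline{R(G + \lambda J)}$ is not convex.
\end{theorem}
\begin{proof}
From Lemma~\ref{FOURlem}, $e^*$ is in the convex hull of this set. From Lemma~\ref{OUTlem}, it is not in the set itself.
\end{proof}

\section{On some by-products of the proof}\label{MOREsec}
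The same pairing identifies two points of the range whose midpoint is outside its closure. For $\lambda = 1$, they are $(1,0,0,\dots)$ and $(-1,2,2,\dots)$.

\begin{theorem}\label{MIDthm}
Let $\lambda > 0$. Then $(\pm 1,1 \mp 1/\lambda,1 \mp 1/\lambda,\dots) \in R(G + \lambda J)$, but the midpoint $p^* := (0,1,1,\dots)$ of these two points is not in $\overline{R(G + \lambda J)}$.
\end{theorem}
\begin{proof}
Since $Ge_1 = -p^*$, the first assertion is \eqref{FOUR1} with $y^* = p^*$ and $k = 1$. For the second, let $y^* = Gx + \lambda x^*$ with $x^* \in Jx$, and put $\eps := \|y^* - p^*\|$, $z := x - x_1e_1$ and $\sigma := \bra{z}{e^*} = \bra{x}{p^*}$. Then $Gx = Gz - x_1p^*$ and $\bra{z}{x^*} \ge \|x\|^2 - |x_1|\|x\| = \|x\|\|z\|$. For $m \ge 2$, $p^*$ annihilates $z - \sigma e_m$, and so
\begin{equation*}
2\|z\|\eps \ge \bra{z - \sigma e_m}{Gz + \lambda x^*} \ge -\sigma(Gz)_m + \lambda\|x\|\big(\|z\| - |\sigma|\big).
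\end{equation*}
Since $\|x\| \ge \|z\| - |\sigma| \ge 0$, we obtain $\lambda\|z\| \le 2(1 + \lambda)\eps$ as in \eqref{A4}. Moreover,
\begin{equation*}
\lambda\|x\|^2 = \bra{x}{y^*} \le \sigma + \eps\|x\| \le \|z\| + \eps\|x\|.
\end{equation*}
If $\eps \to 0$ along a sequence of such points $y^*$, it follows in turn that $z \to 0$, $x \to 0$ and $y^* \to 0$. This is impossible, since $y^* \to p^* \ne 0$.
\end{proof}

\begin{remark}
Let $d(\lambda)$ be the distance from $e^*$ to $R(G + \lambda J)$. From \eqref{OUT1},
\begin{equation}\label{D1}
d(\lambda) \ge \frac{\lambda}{2\lambda^2 + 5\lambda + 2}.
\end{equation}
This improves on the lower bound in \cite[Corollary 3.6]{BMW}, which can be written as
\begin{equation*}
\frac{2\lambda}{3\lambda^2 + 9\lambda + 4 + (\lambda + 1)\sqrt{9\lambda^2 + 36\lambda + 16}}
\end{equation*}
and is therefore at most $\lambda/(3\lambda^2 + 8\lambda + 4)$. If $\lambda > 1/2$ and $a := 2/(2\lambda - 1)$ then $a(\lambda,\lambda - 1,\lambda - 1,\dots) \in (G + \lambda J)(ae_1)$, from which $d(\lambda) \le 1/(2\lambda - 1)$. So the ratio of the two sides of \eqref{D1} tends to $1$ as $\lambda \to \infty$.
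\end{remark}

\begin{remark}
The proof also gives \cite[Theorem 5.1]{BMW}'s conclusion that $\overline{R(F + \lambda J)}$ is not convex for any $\lambda > 0$, where $F\colon L_1[0,1] \to L_\infty[0,1]$ is the Fitzpatrick--Phelps operator, $(Fx)(t) := \int_0^t x - \int_t^1 x$. Indeed, $\|F\| \le 1$, $F$ is skew by Fubini's theorem, and $Fx$ is continuous with $(Fx)(0) = -\int_0^1 x$. So Theorem~\ref{Athm} applies with $e^* := 1$ and $e_m := m\chi_{[0,1/m]}$, and \eqref{OUT1} follows. If $I$ is either half of $[0,1]$, $y^*$ vanishes on $I$ and $a := \|y^*\|/\lambda$, then $y^*/\lambda \pm a\chi_I \in J(\pm 2a\chi_I)$. As in Lemma~\ref{FOURlem}, every element of $L_\infty[0,1]$ is then the average of four points of $R(F + \lambda J)$.
\end{remark}

\end{document}
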